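\documentclass{article}
\usepackage[margin=1.2in]{geometry}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\usepackage{hyperref}

\newcommand{\norm}[1]{\lVert #1 \rVert}
\newcommand{\R}{\mathbb{R}}
\newcommand{\M}{\mathcal{M}}
\newcommand{\bx}{\mathbf{x}}
\newcommand{\by}{\mathbf{y}}
\newcommand{\bn}{\mathbf{n}}
\newcommand{\bv}{\mathbf{v}}
\newcommand{\bs}{\mathbf{s}}
\newcommand{\ba}{\mathbf{a}}
\newcommand{\Scos}{\mathrm{S}_{\cos}}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{proposition}[theorem]{Proposition}

\title{The score finds the data manifold without its normalising constant}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We give a short proof of the theorem of Stanczuk, Batzolis, Deveney and
Sch\"onlieb that, as the noise vanishes, the score of a diffused distribution
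points at the nearest point of the data manifold. Earlier proofs estimate a
quotient of Gaussian integrals or the logarithm of the diffused density. We
estimate neither. The theorem says that the score eventually enters every
circular cone around the normal direction, and this property survives
multiplication by a positive number. After a suitable rescaling it follows from
the triangle inequality and one application of Fatou's lemma. The proof takes one
paragraph and uses no charts, no density and no concentration lemma. A variant
bounds the cosine similarity with explicit constants.
\end{abstract}

\section{Introduction}

High-dimensional data are often modelled as samples from a manifold of much lower
dimension. A diffusion model is never given this manifold. It learns the
\emph{score}, the gradient of the log-density of the data after Gaussian noise
has been added \cite{song}.

Stanczuk et al.\ \cite{source} showed that the score nevertheless reveals the
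manifold. Their main theorem states that at a point near the manifold, the
direction of the score converges to the direction of the orthogonal projection as
the noise vanishes. This is the basis of their estimator of intrinsic dimension.
Their proof takes several pages and relies on focal points, the Morse lemma, a
concentration lemma and bounds on three quotients of integrals.

In this work we prove the same theorem, under weaker assumptions, by determining
the sign of a single integral. Section~\ref{sec:method} explains the idea,
Section~\ref{sec:theory} states the results, and Appendix~\ref{app:proofs}
contains the complete proof. In Section~\ref{sec:comparison} we compare it step
by step with the shortest earlier argument that we know.

\section{Related Work}
\label{sec:related}

The link between the score and the support of the data was studied in
\cite{pidstrigach}, and in \cite{permenter} denoising is interpreted as
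approximate projection. Results that imply the theorem of \cite{source} follow
two main lines. The first applies Laplace's method in coordinates on the manifold
\cite{li,kharitenko,alieva}. It needs smoothness and yields error terms.

The second line treats general measures. It rests on the classical fact that a
Gibbs measure concentrates on the minimisers of its energy at low temperature
\cite{hwang}. In \cite[Theorems 5.1 and D.1]{wan} the authors prove that the
posterior mean of the clean sample converges to the nearest point of the support,
whenever that point is unique and the data have a finite second moment. This is
the work closest to ours, and it already removes the manifold assumption. For
compactly supported data, \cite[Section 4.4]{wolf} and
\cite[Theorem 2.1]{liu} also cover points with several nearest points.

Our proof borrows a device from Fourier analysis. To show that a continuous
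function is determined by its Fourier coefficients, one integrates it against
unnormalised kernels that blow up near a point and are bounded by one elsewhere
\cite[Chapter 2, Theorem 2.1]{stein}. Our contribution is to apply this device to
the function that defines a cone, so that the sign of the integral gives the
theorem directly. We have not seen the score treated in this way.

\section{Background: The score of a diffused distribution}

Let $P_0$ be a Borel probability measure on $\R^d$. As in \cite{source}, the data
are diffused by the variance exploding process, so at time $t>0$ they have the
density
\[
 p_t(\bx)=\int \mathcal{N}(\bx\,|\,\by,\sigma_t^2\mathbf{I})\,dP_0(\by),
\]
where $\sigma_t>0$ and $\sigma_t\to0$ as $t\to0$. The Gaussian kernel has a
bounded gradient, so we may differentiate under the integral. This gives
Tweedie's formula \cite{efron} for the score at $\bx$:
\begin{equation}\label{eq:score}
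 \bs_t:=\nabla_{\bx}\ln p_t(\bx)
 =\frac{\int(\by-\bx)\,e^{-\norm{\by-\bx}^2/2\sigma_t^2}\,dP_0(\by)}
       {\sigma_t^2\int e^{-\norm{\by-\bx}^2/2\sigma_t^2}\,dP_0(\by)} .
\end{equation}
We write $B(\bx,\rho)$ for an open ball, and
$\Scos(\bn,\bv)=\bn^T\bv/\norm{\bv}$ for the cosine similarity of a unit vector
$\bn$ and a non-zero vector $\bv$.

\section{Proposed Method of Proof}
\label{sec:method}

Place $\bx$ at the origin, and let $\bn$ be the unit vector towards its nearest
point on the manifold. For $0<c<1$, the vectors whose cosine similarity with
$\bn$ exceeds $c$ form the cone on which
\[
 \varphi(\bv)=\bn^T\bv-c\norm{\bv}
\]
is positive. Thus we only need the sign of $\varphi(\bs_t)$, and we are free to
replace the denominator in \eqref{eq:score} by any positive number.

We choose this number so that the Gaussian weight equals one on a fixed sphere
about $\bx$. The sphere passes just beyond the nearest point, so that all the
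data it encloses lie in the cone. As $t\to0$, the enclosed data receive weights
tending to infinity, while data outside the cone never receive a weight above
one. This forces the weighted sum into the cone.

\section{Theoretical Analysis}
\label{sec:theory}

The method needs only a unique nearest point with some data around it, so we
state the theorem in that form.

\begin{theorem}\label{thm:main}
Let $P_0$ be a probability measure on a compact set $\M\subseteq\R^d$. Suppose
that $\bx\notin\M$ has a unique nearest point $\pi(\bx)$ in $\M$, and that every
ball centred at $\pi(\bx)$ has positive $P_0$-mass. Put
$\bn=(\pi(\bx)-\bx)/\norm{\pi(\bx)-\bx}$. Then the score at $\bx$ is non-zero for
all small $t$, and
\[
 \Scos\big(\bn,\nabla_{\bx}\ln p_t(\bx)\big)\xrightarrow[t\to0]{}1 .
\]
\end{theorem}

In \cite[Theorem 5.1]{source}, $\M$ is a compact embedded submanifold, $P_0$ has
a smooth density bounded away from zero on $\M$, and $\bx$ lies in a uniform
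tubular neighbourhood of $\M$ (and off $\M$, so that $\bn$ is defined). These
hypotheses imply ours, as we check in Appendix~\ref{app:proofs}. Hence
Theorem~\ref{thm:main} contains that theorem at full strength. The companion
statements \cite[Theorem D.1 and Corollary 5.2]{source} follow as well.

\begin{corollary}\label{cor:ratio}
Suppose in addition that $\M$ is an embedded submanifold. Let $\mathbf{T}$ and
$\mathbf{N}$ be the orthogonal projections onto its tangent and normal spaces at
$\pi(\bx)$, and let $\boldsymbol{\nu}\perp\bn$ be a unit vector. Then
\[
 \frac{\boldsymbol{\nu}^T\bs_t}{\bn^T\bs_t}\to0
 \quad\text{and}\quad
 \frac{\norm{\mathbf{T}\bs_t}}{\norm{\mathbf{N}\bs_t}}\to0
 \qquad\text{as }t\to0 .
\]
\end{corollary}

Both results are proved in Appendix~\ref{app:proofs}. Appendix~\ref{app:robust},
on which they do not depend, shows that the same argument handles unbounded data,
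recovers the length of the score and gives an explicit rate.

\section{Limitations}

What is new here is the proof. The statement of Theorem~\ref{thm:main} also
follows from \cite{wan}, and every proof, ours included, exploits the fact that a
narrow Gaussian favours near points over far ones.

Like the original theorem, ours concerns the exact score at a fixed point. The
estimator of \cite{source} evaluates a learned score at a distance of order
$\sigma_t$ from $\M$. Our results do not cover that regime; see \cite{brosse} for
expansions of the exact score at that scale.

\section{Comparison with Earlier Proofs}
\label{sec:comparison}

The papers in Section~\ref{sec:related} prove more than Theorem~\ref{thm:main},
so page counts would be an unfair measure. Instead we reduce each approach to
what this theorem requires. Table~\ref{tab:comparison} summarises the outcome.
The two shortest competitors are the following.

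\medskip\noindent\textbf{Posterior concentration:}
This is the simplest earlier proof that we know. Take $\bx=0$. Given
$\varepsilon>0$, choose radii $\norm{\pi(\bx)}<\rho_1<\rho_2$ with
$\M\cap B(0,\rho_2)\subseteq B(\pi(\bx),\varepsilon)$. Write
$\sigma_t^2\bs_t-\pi(\bx)$ as a quotient using \eqref{eq:score}. Split the
numerator at radius $\rho_2$, bound its two parts, and bound the denominator from
below by its part over $B(0,\rho_1)$. This gives
\[
 \norm{\sigma_t^2\bs_t-\pi(\bx)}\le\varepsilon+
 \frac{\operatorname{diam}(\M)\,e^{-\rho_2^2/2\sigma_t^2}}
      {P_0(B(0,\rho_1))\,e^{-\rho_1^2/2\sigma_t^2}} .
\]
Let $t\to0$, then $\varepsilon\to0$, and finally pass from the limit of the
vector to the limit of the cosine.

Our proof shares formula \eqref{eq:score}, one use of compactness and the
triangle inequality with this argument. The second radius, the three integral
estimates and the passage through the posterior mean are replaced by one
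application of Fatou's lemma, whose hypotheses are checked pointwise. The saving
is naturally smaller here than against the proof in \cite{source}.

\medskip\noindent\textbf{Limits of convex functions:}
The function $\sigma_t^2\ln p_t(\bx)+\norm{\bx}^2/2$ is convex in $\bx$. One can
find its limit by the Laplace principle, show that the limit is differentiable
where the nearest point is unique, and quote the theorem on convergence of
gradients of convex functions \cite[Section 25]{rockafellar}. This is brief only
because the work is done in the quoted results. The first step already needs the
lower bound on the denominator used above.

\begin{table}[h]
\centering\small
\begin{tabular}{lcccl}
\toprule
 & Charts & Density & Lower bound on & Intermediate\\
 & on $\M$ & on $\M$ & a denominator & result\\
\midrule
Original proof \cite{source} & yes & yes & yes & ratios of components\\
Laplace's method \cite{li,kharitenko,alieva} & yes & yes & yes & asymptotics of integrals\\
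Posterior concentration \cite{wan,wolf} & no & no & yes & limit of posterior mean\\
Limits of convex functions & no & no & yes & limit of $\sigma_t^2\ln p_t$\\
Ours & no & no & no & none\\
\bottomrule
\end{tabular}
\caption{Ingredients used by each approach to reach the limit of the cosine similarity.}
\label{tab:comparison}
\end{table}

\section{Conclusions and further directions}

The direction of the score does not depend on its normalising constant. Once that
constant is chosen for convenience, the theorem of \cite{source} reduces to the
divergence of one integral. It would be useful to have an equally short argument
at distance of order $\sigma_t$ from the manifold. There the Gaussian weights
spread over a wide cone, so cancellation between tangential directions would have
to be used.

\appendix

\section{Proofs}
\label{app:proofs}

\subsection*{Proof of Theorem~\ref{thm:main}}

Translate so that $\bx=0$. Fix $c\in(0,1)$ and let
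$\varphi(\by)=\bn^T\by-c\norm{\by}$. The compact set
$\{\by\in\M:\varphi(\by)\le0\}$ does not contain the unique nearest point
$\pi(\bx)$, so it misses $B(0,\rho)$ for some $\rho>\norm{\pi(\bx)}$. By
\eqref{eq:score}, the score $\bs_t$ is a positive multiple of
\[
 \bv_t=\int_{\M}\by\,w_t(\by)\,dP_0(\by),
 \qquad\text{where}\quad
 w_t(\by)=\exp\Big(\frac{\rho^2-\norm{\by}^2}{2\sigma_t^2}\Big),
\]
and the triangle inequality gives
\begin{equation}\label{eq:key}
 \varphi(\bv_t)\ \ge\ \int_{\M}\varphi(\by)\,w_t(\by)\,dP_0(\by).
\end{equation}
The integrand is at least $-\max_{\M}|\varphi|$, because $w_t\le1$ at every point
of $\M$ where $\varphi\le0$. As $t\to0$, it tends to $+\infty$ at every point of
$\M\cap B(0,\rho)$, a set of positive mass. By Fatou's lemma the integral tends
to $+\infty$. So for all small $t$ we have $\varphi(\bv_t)>0$, that is,
$\bs_t\ne0$ and $\Scos(\bn,\bs_t)>c$. \qed

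\subsection*{Tubular neighbourhoods}

We check that the setting of \cite{source} satisfies the hypotheses of
Theorem~\ref{thm:main}. As there, submanifolds are smooth and have no boundary. A
uniform tubular neighbourhood of radius $R$ is the image of
$\{(\by,\bv):\by\in\M,\ \bv\perp T_{\by}\M,\ \norm{\bv}<R\}$ under
$(\by,\bv)\mapsto\by+\bv$, provided this map is a diffeomorphism onto its image.
The projection is then defined by $\pi(\by+\bv)=\by$. Every compact embedded
submanifold of $\R^d$ admits such an $R>0$ \cite[Theorem 5.25]{lee}. This fact
serves only to give the words ``sufficiently close'' in the original statement
their meaning.

Let $\bx$ lie in this neighbourhood, and let $\by\in\M$ minimise the distance to
$\bx$. The first-order condition gives $\bx-\by\perp T_{\by}\M$, and
$\norm{\bx-\by}\le\norm{\bx-\pi(\bx)}<R$. Injectivity of the map forces
$\by=\pi(\bx)$, so $\pi(\bx)$ is the unique nearest point. Finally, a positive
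density on $\M$ gives positive mass to every ball centred on $\M$.

\subsection*{Proof of Corollary~\ref{cor:ratio}}

Let $\theta_t$ be the angle between $\bn$ and $\bs_t$, so that $\theta_t\to0$ by
Theorem~\ref{thm:main}. Both $\boldsymbol{\nu}$ and the tangent space are
orthogonal to $\bn$, so $|\boldsymbol{\nu}^T\bs_t|$ and $\norm{\mathbf{T}\bs_t}$
are at most $\norm{\bs_t}\sin\theta_t$. Since $\bn$ is a unit normal vector,
$\norm{\mathbf{N}\bs_t}\ge\bn^T\bs_t=\norm{\bs_t}\cos\theta_t$. For small $t$
both ratios are therefore at most $\tan\theta_t$ in absolute value. \qed

\section{Robustness of the argument}
\label{app:robust}

In the arguments below we again take $\bx=0$ and use the notation of
Appendix~\ref{app:proofs}.

\subsection{Relaxing compactness}

Theorem~\ref{thm:main} holds for every closed set $\M$, with no moment assumption
on $P_0$. The radius $\rho$ still exists, because a closed set disjoint from a
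closed ball is at positive distance from it. For fixed $t$ all the integrands are
bounded. If $\sigma_t\le1$, then at every point of $\M$ where $\varphi\le0$ we
have
$|\varphi(\by)|\,w_t(\by)\le2\norm{\by}\,e^{(\rho^2-\norm{\by}^2)/2}$.
This is bounded uniformly in $\by$ and $t$, so Fatou's lemma applies as before.

\subsection{The length of the score}

For compact $\M$, the choice of $\rho$ and the application of Fatou's lemma used
only that $\varphi$ is continuous and positive at $\pi(\bx)$. Apply them to
$\varepsilon-\norm{\by-\pi(\bx)}$, where $\varepsilon>0$. For small $t$ we get
$\int\norm{\by-\pi(\bx)}\,w_t\,dP_0<\varepsilon\int w_t\,dP_0$, and hence
$\norm{\sigma_t^2\bs_t-\pi(\bx)}<\varepsilon$ by \eqref{eq:score}. This recovers
the limit of the posterior mean proved in \cite{wan}.

\subsection{An explicit rate}

Close to a manifold, $\rho$ can be written down and Fatou's lemma can be replaced
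by the inequality $w\ln w\ge w-1$. This step is akin to the convexity bound on
the score in terms of the log-density in \cite{jiang}. The empty balls used below
are standard in the theory of reach \cite{federer}.

\begin{proposition}
Let $P_0$ be a probability measure on a compact embedded submanifold $\M$ with a
uniform tubular neighbourhood of radius $R$. Let $\bx$ be at distance
$r\in(0,R/2)$ from $\M$, and put $m_t=P_0(B(\pi(\bx),\sigma_t))$. If $m_t>0$ and
\[
 \delta_t:=\frac{2\sigma_t^2}{r^2}\Big(1+\ln\frac1{m_t}\Big)<1,
\]
then $\bs_t\ne0$ and $\Scos(\bn,\bs_t)>1-\delta_t$.
\end{proposition}

\begin{proof}
Write $\ba=\pi(\bx)=r\bn$. The points $-\ba$ and $2\ba$ lie on a normal line
through $\ba$, at distances $2r<R$ and $r<R$ from it. By
Appendix~\ref{app:proofs}, $\ba$ is the nearest point of $\M$ to both. Squaring
$\norm{\by+\ba}\ge2r$ and $\norm{\by-2\ba}\ge r$ gives, for all $\by\in\M$,
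\begin{equation}\label{eq:balls}
 2r\,\bn^T\by\ge3r^2-\norm{\by}^2
 \qquad\text{and}\qquad
 \norm{\by}^2\le r^2+2\norm{\by-\ba}^2 .
\end{equation}
Define $\varphi$, $w_t$ and $\bv_t$ with $c=1-\delta_t$ and
$\rho^2=r^2(3-c)/(1+c)$. The first inequality in \eqref{eq:balls}, together with
$2r\norm{\by}\le r^2+\norm{\by}^2$, shows that on $\M$
\[
 2r\,\varphi(\by)\ge(1+c)(\rho^2-\norm{\by}^2)=2(1+c)\,\sigma_t^2\ln w_t(\by).
\]
Inequality \eqref{eq:key} holds for any $\rho$. Combined with $w\ln w\ge w-1$, it
yields
\[
 r\,\varphi(\bv_t)\ge(1+c)\,\sigma_t^2\Big(\int_{\M} w_t\,dP_0-1\Big).
\]
Now $\rho^2-r^2=2\delta_tr^2/(2-\delta_t)>\delta_tr^2$. By the second inequality
in \eqref{eq:balls}, on $\M\cap B(\ba,\sigma_t)$ we therefore have
$w_t>\exp\big(\delta_tr^2/(2\sigma_t^2)-1\big)=1/m_t$. Hence
$\int w_t\,dP_0>1$, and so $\varphi(\bv_t)>0$.
\end{proof}

Under the assumptions of \cite{source}, $m_t$ is at least a constant multiple of
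$\sigma_t^{\dim\M}$ for small $t$. The cosine similarity is then
$1-O\big(r^{-2}\sigma_t^2\ln(1/\sigma_t)\big)$, with a constant that does not
depend on $\bx$.

\end{document}
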